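\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Loss}{\mathrm{Loss}}

\begin{document}
\title{A Short Proof of the Optimality of the Midpoint Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user of a recommendation service may wish to be profiled accurately while hiding one attribute. What must the service tell her to make this possible? Ioannidis, Montanari, Weinsberg, Bhagat, Fawaz and Taft showed that one number per item, its bias, is necessary and sufficient: their midpoint protocol is \emph{private}, has \emph{maximal accuracy}, and makes a \emph{minimal disclosure}. We give a simpler proof of this theorem. Its main step is a formula that expresses an item's bias as half the difference of two suprema. The formula follows from a linear change of variables, and it replaces the case analysis, the periodicity argument and the two-point lower bound of the original proof.
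\end{abstract}

\section{Introduction}

The ratings that a user gives to movies or news articles tell a service what she is likely to enjoy. They may also betray her gender or her politics. She can distort them first, but to do so without harming her recommendations she needs to know something about the service's model, which its owner, the \emph{analyst}, would rather keep secret. \emph{How much of the model must the analyst give away?}

Ioannidis et al.~\cite{source} answered this question for matrix factorization. In their \emph{midpoint protocol} (MP), the analyst announces the \emph{bias} of each item, that is, the amount by which the private attribute shifts its rating, and the user undoes the shift. Their main theorem says that MP is perfectly private, that no private protocol beats its accuracy, and that every private protocol matching its accuracy reveals the biases.

Most of their proof concerns the last statement. It starts from two items with different biases and the same disclosure, and splits into two cases according to whether the supports of their profiles meet. In each case it builds item sets, applies a lemma on shifted distributions to show that the law of the user's feedback is periodic, constructs distant users who cannot be told apart, and applies a two-point lower bound. Our contributions are as follows.

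\begin{itemize}
\item We replace this argument by a direct computation of the bias (Section~\ref{sec:proof}). For each of the two types of user, consider the largest amount by which the analyst's estimate of the \emph{unshifted} rating exceeds the \emph{actual} rating on average. A private protocol treats the two types alike, so these two numbers differ by exactly twice the bias. Two items with the same disclosure give the same two numbers, and hence have the same bias.
\item We prove the theorem in its full generality: any noise of finite variance, randomized protocols, and arbitrary measurable message spaces. The definitions in~\cite{source} also ask that the bias be a \emph{measurable} function of the disclosure, a point that the original proof passes over. We settle it in Appendix~\ref{app} with a textbook separation theorem, which is used nowhere else.
\end{itemize}

\section{Related Work}

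\noindent\textbf{Threats and Information-Theoretic Models.}
Private attributes have been inferred from ``likes''~\cite{kosinski} and from movie ratings~\cite{blurme}. Calmon and Fawaz~\cite{calmon} formulate the design of a protective distortion as a convex program, and Rassouli and G\"und\"uz~\cite{rassouli} study releases that are exactly independent of the secret. In both formulations the distortion is designed with the statistical model in hand, so the question of disclosure does not arise.

\smallskip\noindent\textbf{The Midpoint Protocol.}
The model, the protocol and Theorem~\ref{thm} are due to Ioannidis et al.~\cite{source}, whose proof is the only earlier one we know. Our arguments for privacy and accuracy are theirs, except that we drop an unnecessary appeal to privacy in the second and add the standard derandomization of an estimator~\cite{lehmann}. For minimal disclosure we keep their idea of comparing two invertible item sets with the same disclosure. What is new is formula~\eqref{eq:formula}, together with a choice of item sets that works for every pair of items.

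\section{Technical Background}

We use matrix factorization with biases~\cite{koren,source}. A user has a private type $x_0\in\{-1,+1\}$, which she knows, and a latent profile $\bx\in\R^d$, which she does not. An item has an extended profile $v=(v_0,\bv)$ in
\[
\R^{d+1}_{-\mathbf 0}=\{(v_0,\bv)\in\R\times\R^d:\bv\neq\mathbf 0\},
\]
where $v_0$ is its bias. For a list $\cV=(v_1,\dots,v_n)$ of such profiles, let $V$ be the $n\times d$ matrix with rows $\bv_j$, and let $b=(v_{10},\dots,v_{n0})$. The user's ratings are
\begin{equation}\label{eq:model}
r=V\bx+x_0b+\varepsilon,
\end{equation}
where the coordinates of $\varepsilon$ are i.i.d., drawn from a fixed law with mean zero and finite variance.

\section{Modeling Privacy Tradeoffs}

We recall the definitions of~\cite[Section~4]{source}.

\subsection{Learning Protocols}

A \emph{learning protocol} $\cR=(L,Y,\hx)$ has three steps.
\begin{description}
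\item[Disclosure.] The analyst, who knows $\cV$, applies a map $L:\R^{d+1}_{-\mathbf 0}\to\cL$ to each item and sends $\ell=L(\cV)=(L(v_1),\dots,L(v_n))$.
\item[Obfuscation Scheme.] The user replies with feedback $y=Y(r,x_0,\ell)\in\mathcal Y$.
\item[Estimator.] The analyst estimates $\bx$ by $\hx(y,\cV)\in\R^d$.
\end{description}
Here $\cL$ and $\mathcal Y$ are measurable spaces and all maps are measurable. The maps $Y$ and $\hx$ may use independent random coins; randomized $L$ is treated in Section~\ref{sec:random}. We write $\E_{(x_0,\bx),\cV}$ for the expectation over noise and coins when user $(x_0,\bx)$ rates $\cV$.

\subsection{Privacy, Accuracy, and Disclosure Extent}

\begin{definition}
$\cR$ is \emph{privacy preserving} if, for every $\cV$ and $\bx$, the feedback $y$ has the same law for the users $(+1,\bx)$ and $(-1,\bx)$.
\end{definition}

\begin{definition}
Let
\[
\Loss(\cR,\cV)=\sup_{x_0\in\{-1,+1\},\ \bx\in\R^d}\E_{(x_0,\bx),\cV}\|\hx(y,\cV)-\bx\|_2^2 .
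\]
$\cR$ is \emph{more accurate} than $\cR'$ if $\Loss(\cR,\cV)\le\Loss(\cR',\cV)$ for every $\cV$, and \emph{strictly} so if, in addition, the two sides differ for some $\cV$.
\end{definition}

\begin{definition}\label{def:disc}
$\cR'$ \emph{discloses at least as much information} as $\cR$ if $L=\varphi\circ L'$ for some measurable $\varphi:\cL'\to\cL$.
\end{definition}

\section{An Optimal Protocol}

In MP the analyst discloses $L(v)=v_0$, the user replies with
\begin{equation}\label{eq:mp}
y=r-x_0b=V\bx+\varepsilon,
\end{equation}
and the analyst applies a minimax estimator. Thus, with $g$ ranging over measurable maps $\R^n\to\R^d$,
\begin{equation}\label{eq:minimax}
\Loss(\mathrm{MP},\cV)=\inf_g\ \sup_{\bx\in\R^d}\E\|g(V\bx+\varepsilon)-\bx\|_2^2 .
\end{equation}
As in~\cite{source}, the description of MP presupposes that the infimum is attained. The proof uses only its value.

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm}
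If ratings follow~\eqref{eq:model}, then:
\begin{enumerate}
\item MP preserves privacy.
\item MP is more accurate than every privacy-preserving protocol, so none of them is strictly more accurate than MP.
\item MP is strictly more accurate than every privacy-preserving protocol that fails to disclose at least as much information as MP.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm}}\label{sec:proof}

\noindent\textbf{Privacy.} The law of $V\bx+\varepsilon$ in~\eqref{eq:mp} does not involve $x_0$.

\medskip\noindent\textbf{Maximal Accuracy.} Every protocol $\cR'=(L',Y',\hx')$ satisfies
\begin{equation}\label{eq:acc}
\Loss(\mathrm{MP},\cV)\le\Loss(\cR',\cV)\qquad\text{for all }\cV .
\end{equation}
Indeed, we may assume that the right side is finite. If $y=V\bx+\varepsilon$, then $y+b$ is the rating vector of user $(+1,\bx)$. So the randomized estimator $y\mapsto\hx'(Y'(y+b,+1,L'(\cV)),\cV)$ has worst-case loss at most $\Loss(\cR',\cV)$. Let $g(y)$ be its average over the coins, or $\mathbf 0$ on the null event that this average does not exist. By Jensen's inequality $g$ does no worse, and \eqref{eq:minimax} gives~\eqref{eq:acc}.

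\medskip\noindent\textbf{Minimal Disclosure.} Let $\cR'$ be privacy preserving, and suppose that MP is not strictly more accurate. Then equality holds in~\eqref{eq:acc}. Taking $g(y)=V^{-1}y$ in~\eqref{eq:minimax}, we see that $\cR'$ has finite loss whenever $V$ is invertible. Given two profiles with $L'(v)=L'(v')$, we show that $v_0=v_0'$.

Since $\R^d$ is not a union of two hyperplanes, some vector $\bu$ is orthogonal to neither $\bv$ nor $\bv'$. Take a basis $\bh_2,\dots,\bh_d$ of $\bu^\perp$, and for $w=(w_0,\bw)\in\{v,v'\}$ put
\[
\cV_w=\big(w,(0,\bh_2),\dots,(0,\bh_d)\big).
\]
These two lists have the same disclosure $\ell$, and their matrices $V_w$ are invertible. We use one statistic for both lists, $T(y)=\langle\bv,\hx'(y,\cV_v)\rangle$, and define
\begin{equation}\label{eq:beta}
\beta(x_0)=\sup_{s\in\R^d}\Big\{\E\,T\big(Y'(s+\varepsilon,x_0,\ell)\big)-s_1\Big\},\qquad x_0=\pm1 .
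\end{equation}
For either $w$, substitute for $s$ the mean rating vector $V_w\bx+x_0w_0\mathbf e_1$ of user $(x_0,\bx)$ on $\cV_w$. It ranges over all of $\R^d$ as $\bx$ does, and $s_1=\langle\bw,\bx\rangle+x_0w_0$. Hence
\begin{equation}\label{eq:key}
\beta(x_0)+x_0w_0=\sup_{\bx\in\R^d}\Big\{\E_{(x_0,\bx),\cV_w}T(y)-\langle\bw,\bx\rangle\Big\},
\end{equation}
where $y$ is the feedback under $\cR'$. For $w=v$, the term in braces is the mean of $\langle\bv,\hx'(y,\cV_v)-\bx\rangle$, whose second moment is at most $\|\bv\|_2^2\,\Loss(\cR',\cV_v)<\infty$. So all the expectations in~\eqref{eq:beta} exist, and $\beta(\pm1)$ are finite.

By privacy, the right side of~\eqref{eq:key} does not depend on $x_0$. Therefore $\beta(+1)+w_0=\beta(-1)-w_0$ for both choices of $w$, that is,
\begin{equation}\label{eq:formula}
v_0=\frac{\beta(-1)-\beta(+1)}{2}=v_0' .
\end{equation}
Thus there is a function $\varphi$ with $v_0=\varphi(L'(v))$ for all $v$. It can be taken measurable (Appendix~\ref{app}), so $\cR'$ discloses at least as much information as MP.\qed

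\medskip
The only accuracy property of $\cR'$ needed for~\eqref{eq:formula} was finite loss when $V$ is invertible. We therefore also recover the infinite gap observed in~\cite{source}: a private protocol that withholds the biases has infinite loss on some list where MP has finite loss.

\section{Extensions}

\subsection{Larger Item Sets}

Like the original proof, ours uses lists of $d$ items. It also works if the number of items is fixed at any $n\ge d$. For $d\ge2$, take nonzero $\bh_2,\dots,\bh_n$ spanning $\bu^\perp$. The matrices $V_v$ and $V_{v'}$ have rank $d$, so least squares has finite loss. They differ only in the first row, and $V_w\bu=\langle\bw,\bu\rangle\mathbf e_1$, so they have the same column space and it contains $\mathbf e_1$. It suffices to let $s$ range over this space in~\eqref{eq:beta}. For $d=1$, take $n$ items with profile $w$ and let $s$ range over the constant vectors.

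\subsection{Randomized Disclosures}\label{sec:random}

The model of~\cite{source} allows a randomized disclosure, although Definition~\ref{def:disc} and the original proof treat the disclosure as a function of the item. If $L'(v)$ is drawn independently for each item, we take this function to be the \emph{law} of $L'(v)$. A user who is given the law can draw the sample herself, with no change in privacy or loss. So Theorem~\ref{thm} applies, and a private protocol as accurate as MP has a disclosure whose law determines $v_0$.

One cannot ask that a single sample determine $v_0$. Let $\eta$ be a fair random sign. Disclose $(v_0,v_0+\eta)$ if the first coordinate of $\bv$ is positive, and $(v_0+\eta,v_0)$ otherwise. The user applies~\eqref{eq:mp} with both candidate biases. For item $j$ she thus sends $y_j$ and $y_j-x_0\eta_j$, in an order known to the analyst. This is private and as accurate as MP. Yet the profiles $(0,\mathbf e_1)$ and $(1,-\mathbf e_1)$ each produce the disclosure $(0,1)$ with probability $1/2$.

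\section{Conclusion}

Minimal disclosure for the midpoint protocol comes down to evaluating one supremum in two coordinate systems. The computation uses only first moments, but it does rely on $\bx$ ranging over all of $\R^d$. It would be interesting to know how much the analyst must disclose when user profiles are confined to a bounded set.

\appendix
\section{Measurability of $\varphi$}\label{app}

The proof in~\cite{source} identifies the existence of $\varphi$ with the implication $L'(v)=L'(v')\Rightarrow v_0=v_0'$, which is~\eqref{eq:formula}. Here we check that $\varphi$ can also be chosen measurable. The argument is a standard application of Lusin's separation theorem~\cite[Proposition~14.4 and Theorem~14.7]{kechris}: \emph{if two disjoint subsets of $\R$ are images of Borel subsets of a Euclidean space under Borel maps, then some Borel set contains the first and misses the second.}

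We first replace $\cL'$ by $\R$. Regard the expectation in~\eqref{eq:beta} as a function $m(s,x_0,\ell,\cV_v)$ of four independent arguments, with value $+\infty$ when the integrand is not integrable. This function is jointly measurable. Each set in a product $\sigma$-algebra lies in the $\sigma$-algebra generated by countably many measurable rectangles. Applying this to the sets $\{m<q\}$, $q\in\mathbb Q$, gives measurable sets $A_1,A_2,\ldots\subseteq\cL'$ such that $m$ depends on each coordinate of $\ell$ only through $\gamma=\sum_{i\ge1}3^{-i}\mathbf 1_{A_i}$.

Let $f=\gamma\circ L'$, a real Borel function. If $f(v)=f(v')$, then the expectations in~\eqref{eq:beta} are the same for $\ell=L'(\cV_v)$ and for $\ell=L'(\cV_{v'})$. This was our only use of the hypothesis $L'(v)=L'(v')$, so~\eqref{eq:formula} again gives $v_0=v_0'$.

For each rational $q$, the sets $f(\{v:v_0<q\})$ and $f(\{v:v_0\ge q\})$ are therefore disjoint. Lusin's theorem gives a Borel set $B_q$ with $f(v)\in B_q$ if and only if $v_0<q$. The function
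\[
\varphi(\lambda)=\inf\{q\in\mathbb Q:\gamma(\lambda)\in B_q\},\qquad\lambda\in\cL',
\]
with infinite values replaced by $0$, is measurable and satisfies $\varphi(L'(v))=v_0$ for all $v$.\qed

\end{document}
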